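# Feature-Swap Contrastive Learning Can Match Full Supervision for Arbitrary Neighbor Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for graph contrastive learning (GCL) usually depend on how often positive pairs share a label, or on a random model of the neighbor pattern. They do not compare pretraining with training the same networks on labels. This raises a question: *can GCL match full supervision when the neighbor pattern is arbitrary?*

We show that it can. The graph and its labels are arbitrary, and the features are bounded and independent given the labels, with unknown laws. We pair each node with a uniformly random node and swap their features. The accuracy of every network is then, approximately, one fixed linear function of its alignment on these pairs.

For $N$ nodes and any $M$ networks of sensitivity $D$, this gives a label-free embedding whose linear probe is within $O(\sigma^{-2}\sqrt{D\log M/N})$ of the best network chosen with all $N$ labels. Here $\sigma$ is a singular value computed from the unlabeled data. For norm-bounded graph convolutional networks with softmax predictions, $D$ is constant on every graph. The rate is minimax optimal in $N$, $M$ and $D$. With $c$ classes, an embedding of dimension $c^2$ matches supervision at a slower rate. We also prove that no method that evaluates networks only on the unmodified graph has such a guarantee.

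## 1 Introduction

Graph contrastive learning trains a node encoder without labels and then fits a linear classifier on a few labeled nodes. Most methods were designed for homophilic graphs, where neighbors tend to share a label. Wang et al. (2023) asked for a simple method with a guarantee on heterophilic graphs as well. Their method, SP-GCL, runs the encoder once and treats nodes with nearby embeddings as positive pairs.

Their analysis leaves two gaps. First, it draws the labels of a node's neighbors independently from a distribution fixed by the node's class. They list arbitrary neighbor patterns as their first open problem. Second, their bound contains the label disagreement of the selected pairs. This quantity cannot be evaluated without labels, and it is not compared with the error of supervised training. We therefore ask:

> *Without a model of the graph, can contrastive pretraining and a few labels be as accurate as the best network trained on the labels of all nodes?*

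The answer is yes, under a non-degeneracy condition that can be checked without labels. Our positive pairs are uniformly random, and we do not try to make them share a label. We swap the features within each pair. When the two labels happen to agree, the swap only redraws a feature from its own law, so the network behaves as it does on clean data. We cannot tell which pairs these are, but one linear functional isolates their total contribution for all networks at once. Labels are needed only to find that functional.

Our contributions are as follows.

- We prove that accuracy is approximately linear in a label-free alignment matrix, on every graph and for every labeling (Theorem 1).
- We derive embeddings that match full supervision (Theorems 2 and 3). The number of labels they need does not depend on the graph, the feature dimension or the network size. One forward pass per network suffices at a slower rate (Proposition 2).
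- We prove that the rate $\sqrt{D\log M/N}$ is optimal (Theorem 4), and that modifying the input is necessary (Theorem 5).

## 2 Related Work

**Graph contrastive learning.** HaoChen et al. (2021) introduced the spectral contrastive loss and related it to matrix factorization. Zhang et al. (2022) and Wang et al. (2023) used this approach to bound the probe error by the label disagreement of positive pairs divided by an eigenvalue. Xiao et al. (2023) analyze an asymmetric loss through two-hop similarity. We keep the form of the spectral loss, but our bounds are relative to the best supervised network and have leading constant one. We know of no earlier GCL guarantee of this kind for arbitrary graphs and labelings.

**Heterophilic graph.** Ma et al. (2022) show that aggregation helps when classes have distinguishable neighbor distributions. Baranwal et al. (2023) identify the locally Bayes-optimal architecture for sparse contextual block models. Both use a generative model of the graph. Our results hold conditionally on the graph and the labels.

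**Learning from independent views.** Conditionally independent views underlie co-training (Blum & Mitchell, 1998) and several analyses of representation learning (Ando & Zhang, 2007; Lee et al., 2021; Tosh et al., 2021). Our decoding step uses the moment algebra familiar from Anandkumar et al. (2012).

The closest result to Theorem 1 is due to Steinhardt & Liang (2016). They estimate risk from i.i.d. unlabeled data with three independent views and a loss that decomposes over the views. They note that two views do not identify the risk. We have one sample of a dependent system, and the networks may mix a node's feature with its surroundings in any way. We confine the unidentified part to one small matrix.

Universal denoising (Weissman et al., 2005) also treats the clean labels as arbitrary, but assumes that the feature laws are known. Gemelos et al. (2006) and Frey et al. (2026) study unknown laws, where the clean data need not be identifiable. Ordentlich (2020) shows that loss estimation can fail for highly sensitive denoisers.

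**Proof techniques.** Our concentration lemma is a vector form of Chatterjee's (2007) exchangeable-pair argument. The optimization argument for Theorem 3 is borrowed from decision calibration and omniprediction (Zhao et al., 2021; Gopalan et al., 2022, 2023). Theorem 4 combines Assouad's method with random codes for a channel of zero dispersion, in the sense of Polyanskiy et al. (2010).

## 3 Preliminary

**Notation.** Fix a graph on $[N]$ without self-loops, and labels $y\in[c]^N$ with $c\ge2$. The feature matrix $X$ has rows $x_i\in\mathbb R^F$, where $F\ge c$. Let $S$ be the row-normalized adjacency matrix, with zero rows at isolated nodes. The aggregated feature of node $i$ is $\bar x_i=\sum_kS_{ik}x_k$. It does not involve $x_i$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_c(\cdot)$ for the $c$-th largest singular value, and $e_a$ for a standard basis vector. For a matrix $B$ with columns $b_a$, put $\|B\|_{2,1}=\sum_a\|b_a\|$. A *linear probe* $\Theta$ on an embedding $Z$ predicts $\arg\max_a(\Theta^\top Z_i)_a$, with a fixed rule for ties.

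**Networks.** A network $h$ assigns each node a prediction $h_i(X,\omega_i)\in[c]$. It may depend on the graph in any way. The seeds $\omega_i$ are independent of each other and of $X$. They allow sampling from a softmax, and deterministic networks ignore them.

Fix a class $\mathcal H$ of at most $M$ networks. For an architecture with $p$ weights stored at fixed precision, $\log M=O(p)$. Define

$$
\operatorname{err}(h)=\frac1N\sum_i\mathbf 1\{h_i\ne y_i\},\qquad \operatorname{opt}=\min_{h\in\mathcal H}\operatorname{err}(h).
$$

Thus $\operatorname{opt}$ is the error of the best network chosen after seeing all features and all labels.

**Definition 1 (Sensitivity).** For $k\ne i$, let $J_{ik}$ be the supremum of $\mathbb P_{\omega_i}\big(h_i(X,\omega_i)\ne h_i(X',\omega_i)\big)$ over matrices $X,X'$ that have rows in the unit ball and differ only in row $k$. Put $J_{ii}=0$. The sensitivity of $h$ is $1+\frac1N\sum_{i,k}J_{ik}$.

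Throughout, $D\in[1,N]$ bounds the sensitivity of every network in $\mathcal H$.

**Proposition 1.** *On every graph:*

1. *For arbitrary $r$-hop networks, one may take $D$ to be the average size of an $r$-hop ball.*
2. *Consider graph convolutional networks of any depth, with row or symmetric normalization and 1-Lipschitz activations. Suppose that the product of the operator norms of the weight matrices is at most $\Lambda$, and that predictions are sampled from the softmax by the Gumbel-max rule. Then the sensitivity is at most $1+4\Lambda$.*

**Homophilic and heterophilic graph.** The neighbor pattern is summarized by the $c\times c$ matrix

$$
H_{ab}=\frac1N\sum_{i:\,y_i=a}\ \sum_{k:\,y_k=b}S_{ik}.
$$

Its trace is the node homophily. Since $H$ depends on the labels, our bounds use an observable quantity instead:

$$
C=\frac1N\sum_ix_i\bar x_i^\top,\qquad \sigma=\sigma_c(C).
$$

The nuclear norm of $C$ is at most one, so $\sigma\le1/c$. Bounds that divide by $\sigma$ are vacuous when $\sigma=0$.

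## 4 Theoretical Analyses

We first relate swapped features to accuracy. We then introduce the contrastive loss and derive guarantees for linear probes. Proofs not given here are in Appendix A.

### 4.1 Analysis of Swapped Features

**Assumption 1.** The features are independent, with $x_i\sim P_{y_i}$. The unknown laws $P_1,\dots,P_c$ are supported on the unit ball.

**Remark.** This is the feature part of the assumption of Wang et al. (2023), with the neighbor part removed. It is in force throughout.

Let $\Phi$ have the class means $\mu_a$ as columns. Then $\mathbb EC=\Phi H\Phi^\top$. The Efron–Stein inequality gives $\mathbb E\|C-\mathbb EC\|^2\le4(1+d_{\max})/N$, where $d_{\max}$ is the maximum degree. So if $d_{\max}=o(N)$, then $\sigma\ge\sigma_c(\Phi)^2\sigma_c(H)-o(1)$ with high probability. What matters is that $H$ is invertible, whatever its trace.

Let $V_{\rm L},V_{\rm R}\in\mathbb R^{F\times c}$ hold the top $c$ left and right singular vectors of $C$.

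**Definition 2 (Swapped Pairs).** For each node $i$, draw a partner $i^+$ independently and uniformly from $[N]$. For a network $h$, let $h_i^+$ be its output at $i$ when row $i$ of $X$ is replaced by $x_{i^+}$. The *key* of the pair and the *alignment matrix* of $h$ are

$$
U_i=\operatorname{vec}\big(V_{\rm L}^\top x_i\,\bar x_{i^+}^\top V_{\rm R}\big)\in\mathbb R^{c^2},\qquad
A(h)=\frac1N\sum_iU_i\,e_{h_i^+}^\top\in\mathbb R^{c^2\times c}.
$$

The network sees the partner's feature in the surroundings of $i$. The key combines the feature of $i$ with the surroundings of the partner. Note that $\|U_i\|\le1$. For $\delta\in(0,1)$, put

$$
u=\log\frac{6c^2M}{\delta},\qquad \varepsilon=\sqrt{\frac{Du}{N}}.
$$

**Theorem 1 (Accuracy Is Linear in Alignment).** *For every graph and labeling, with probability at least $1-\delta$, there is a matrix $B^*$ with $\|B^*\|_{2,1}\le4/\sigma^2$ such that*

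$$
\big|1-\operatorname{err}(h)-\langle B^*,A(h)\rangle\big|\le\frac{100\,\varepsilon}{\sigma^2}\qquad\text{for all }h\in\mathcal H.
$$

**Remark.** Consider a pair with labels $(a,b)$. The removed feature $x_i$ is a noisy marker of $a$, and the partner's aggregate is a noisy marker of $b$. The key therefore marks the ordered pair $(a,b)$, which explains its dimension $c^2$. Column $a$ of $B^*$ cancels every label pair except $(a,a)$. The theorem needs no overlap between the laws $P_a$ and no bound on the degrees.

### 4.2 Feature-Swap Contrastive Loss

For an encoder $Z$ with outputs in $\mathbb R^{c^2}$, define $Z_i^+$ in the same way as $h_i^+$. Our loss is

$$
\mathcal L(Z)=-\frac2N\sum_i\langle Z_i^+,U_i\rangle+\frac1{N^2}\sum_{i,j}\langle Z_i^+,U_j\rangle^2. \tag{1}
$$

For the encoder $Z_i=Be_{h_i}$, the first term equals $-2\langle B,A(h)\rangle$.

**Lemma 1.** *Let $Z^+$ and $U$ have rows $Z_i^+$ and $U_i$. Then $\mathcal L(Z)=\|I_N-Z^+U^\top/N\|^2-N\ge-c^2$.*

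*Proof.* Expand the square. A matrix of rank at most $c^2$ has squared distance at least $N-c^2$ from $I_N$. ∎

We build encoders by placing a residual projection head on networks from $\mathcal H$. Fix a step size $\tau\in(0,1]$. Let $\mathcal G$ be the set of matrices in $[-1,1]^{c^2\times c}$ whose entries are multiples of $\tau^2/c^2$. Then $|\mathcal G|\le(3c^2/\tau^2)^{c^3}$.

Starting from $Z=0$, each *layer* makes the update

$$
Z_i\ \leftarrow\ Z_i\pm\tau\,\mathbf 1\{g_i=a\}\,e_k\qquad\text{for all }i. \tag{2}
$$

Here $a\in[c]$ and $k\in[c^2]$. The classifier $g$ is either a network in $\mathcal H$ or a probe $\Theta\in\mathcal G$ on the current $Z$.

**Definition 3 (Stationary Encoder).** An encoder is $\tau$-stationary if it has at most $c^2/\tau^2$ layers and no further layer lowers $\mathcal L$ by more than $\tau^2$.

Since $\mathcal L(0)=0$, Lemma 1 shows that every minimizer of $\mathcal L(Z)+\tau^2\cdot(\text{number of layers})$ is $\tau$-stationary. So is the result of greedy training.

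### 4.3 Performance Guarantee for Learning Linear Classifier

Our first embedding uses many heads, each trained on the positive-pair term of (1). For $\eta\in(0,1]$, let $\mathcal B$ be an $\eta$-net of the unit ball of $\|\cdot\|_{2,1}$ on $\mathbb R^{c^2\times c}$, with $|\mathcal B|\le(3/\eta)^{c^3}$. For each $B\in\mathcal B$, choose

$$
h^B\in\arg\max_{h\in\mathcal H}\langle B,A(h)\rangle.
$$

The *multi-head embedding* concatenates the one-hot outputs of these networks on the original features. Each $h^B$ is a linear probe on it.

**Theorem 2 (Matching Full Supervision).** *For every graph and labeling, with probability at least $1-\delta$,*

$$
\min_{B\in\mathcal B}\operatorname{err}(h^B)\le\operatorname{opt}+\frac1{\sigma^2}\left(200\sqrt{\frac{D\log(6c^2M/\delta)}{N}}+8\eta\right).
$$

**Remark.** Take $\eta=N^{-1/2}$. For the networks in Proposition 1(2), the excess error is $O\big(\sigma^{-2}\sqrt{(1+\Lambda)\log(cM/\delta)/N}\big)$. In $N$ and $M$, this is the usual agnostic rate for $N$ labeled examples. The bound on the excess can be computed before any label is collected.

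The full loss (1) reduces the dimension to $c^2$. Let $D'\ge D$ bound the sensitivity of every nodewise function of at most $c^2/\tau^2$ networks from $\mathcal H$. By a union bound, $D'=c^2D/\tau^2$ is always valid. In the setting of Proposition 1(1), $D'=D$ is valid.

**Theorem 3 (Dimension $c^2$ Suffices).** *Put $L=\log\big(12c^5(M+|\mathcal G|)/\delta\big)$. For every graph and labeling, with probability at least $1-\delta$, every $\tau$-stationary encoder has a linear probe $\Theta\in\mathcal G$ whose error on the original features is at most*

$$
\operatorname{opt}+\frac c{\sigma^2}\left(12\tau+\frac{283}{\tau}\sqrt{\frac{D'L}{N}}\right).
$$

**Remark.** For $\tau\ge1/N$, we have $L=O(\log(M/\delta)+c^3\log(cN))$. For fixed $c$ and $\sigma$, optimizing $\tau$ gives excess error $O((DL/N)^{1/4})$ for $r$-hop networks and $O((DL/N)^{1/6})$ in general.

**Corollary 1 (Number of Labels).** *Label $n$ independent uniform nodes. Among the $Q$ candidate probes, where $Q=|\mathcal B|$ or $Q=|\mathcal G|$, choose one with the fewest mistakes on these nodes. With probability at least $1-2\delta$, it satisfies the corresponding bound above, plus $\sqrt{2\log(2Q/\delta)/n}$.*

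*Proof.* Condition on the embedding, and apply Hoeffding's inequality to each probe. ∎

**Remark.** Fix $c$, $\delta$, a lower bound on $\sigma$ and a target excess error. Then $\eta$, $\tau$ and $n$ can all be constants. So whenever $D\log M=o(N)$, a constant number of labels brings the error within the target of full supervision.

## 5 Feature-Swap Graph Contrastive Learning

Algorithm 1 produces a $\tau$-stationary encoder in at most $c^2/\tau^2$ updates. For fixed $a$, $k$ and sign, the search over $\mathcal H$ in Step 3 is a weighted classification problem.

> **Algorithm 1: Feature-Swap Graph Contrastive Learning**
>
> **Input:** graph, features $X$, networks $\mathcal H$, number of classes $c$, step size $\tau$.
>
> 1. Compute $C$, its top $c$ singular vectors, and $\sigma$.
> 2. Draw the partners, compute the keys, and set $Z=0$.
> 3. While some layer (2) lowers the loss (1) by more than $\tau^2$, append it.
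> 4. Return $\sigma$ and the encoder evaluated on $X$.

Definition 2 evaluates a network once per training node, with that node's feature replaced. This is the cost of training on separate ego-networks. The replacements can also share one forward pass over the whole graph.

Draw $s$ independent uniform pairs $(i_r,j_r)$. Form $\tilde X$ by overwriting every row $i_r$ with $x_{j_r}$, resolving repeats arbitrarily. Define $A(h)$ by averaging over these $s$ pairs, using the outputs $h_{i_r}(\tilde X)$ and keys computed from $X$.

**Proposition 2 (A Single Pass).** *Suppose that one matrix $J$, with zero diagonal and $\sum_{i,k}J_{ik}\le N(D-1)$, bounds the quantities in Definition 1 for all $h\in\mathcal H$. Then the conclusions of Theorems 1 and 2 hold for the single-pass alignment matrix, with probability at least $1-3\delta$ and with $\varepsilon$ replaced by*

$$
\tilde\varepsilon=\varepsilon+\sqrt{\frac us}+\frac{sD}{\delta N}.
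$$

Both classes in Proposition 1 have such a matrix $J$. For fixed $c$, $\sigma$ and $\delta$, optimizing $s$ gives excess error $O((D\log M/N)^{1/3})$.

## 6 Lower Bounds

A *learner with list size $Q$* receives the graph, the class $\mathcal H$, the feature laws and $X$. It outputs at most $Q$ labelings, possibly at random, and is scored by the best of them. This model covers:

- the procedure of Theorem 2, with $Q=|\mathcal B|$;
- any method that queries $n$ labels, with $Q=c^n$;
- any label-free embedding of dimension $K$ with its best linear probe, with $Q=N^{O(c^2K)}$.

### 6.1 The Rate Is Optimal

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Let $D,M\ge2$ be integers, and let $N\ge50D\log_2M$. For every learner with list size at most $M^\kappa$, there is an instance with $c=3$ and at most $M$ networks of sensitivity at most $D$, on which $\mathbb P(\sigma<1/25)\le2e^{-\kappa N}$ and*

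$$
\mathbb E\Big[\min_{\hat y\in\text{list}}\operatorname{err}(\hat y)-\operatorname{opt}\Big]\ge\kappa\sqrt{\frac{D\log M}{N}}.
$$

**Remark.** With $\eta=N^{-1/2}$, the list in Theorem 2 has size at most $M^\kappa$ once $\log M$ exceeds a constant multiple of $\log N$. That procedure does not depend on $\delta$, so its tail bound can be integrated. In this range, the minimax excess error over three-class instances with this control of $\sigma$ is therefore $\Theta(\sqrt{D\log M/N})$.

The condition $D\log M=o(N)$ after Corollary 1 is also sharp. When $D\log_2M=N/50$, every method needs $\Omega(\log M)$ labels to reach a small constant excess error.

### 6.2 Modifying the Input Is Necessary

Call a learner *passive* if it sees the networks only through their outputs on the observed $X$. A method that ranks encoders by a loss computed from those outputs is passive. The SP-GCL objective is of this kind.

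**Theorem 5.** *There are absolute constants $C_0,\kappa>0$ with the following property. Let $M\ge2$, and let $N\ge C_0\log M$ be even. For every passive learner with list size at most $M/2$, there is a perfectly homophilic instance with $c=2$ and $M$ networks of sensitivity at most $2$, on which $\mathbb P(\sigma<1/25)\le2e^{-\kappa N}$,*

$$
\operatorname{opt}=0,\qquad\text{and}\qquad\mathbb E\min_{\hat y\in\text{list}}\operatorname{err}(\hat y)\ge\frac1{30}.
$$

**Remark.** A passive learner thus needs about $\log_2M$ labels, however large the graph is. With swaps, a constant number suffices. The theorem rules out a passive guarantee that holds for all network classes. It does not say that SP-GCL fails for any particular standard architecture.

## 7 Connection with Existing Observations

Suppose that there are two classes and no isolated nodes. Let the classes have proportions $\pi_1,\pi_2$ and average homophily $\rho_1,\rho_2$. Then $\det H=\pi_1\pi_2(\rho_1+\rho_2-1)$. Strong homophily and strong heterophily both favor our bounds, and the hard case is when the two classes see the same mix of neighbors. This agrees with the findings of Ma et al. (2022).

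Deep Graph Infomax (Veličković et al., 2019) also moves features between nodes. It uses the shuffled graph as a negative example and discards the permutation. Theorem 1 shows the value of recording where each feature came from.

## 8 Conclusion

Contrastive learning needs neither a model of the neighbor pattern nor label-preserving positive pairs to match supervised node classification. Random feature swaps reveal the accuracy of every network up to one unknown linear functional, and a few labels resolve the remaining choice. The resulting rate is optimal in the number of nodes, the size of the network class and its sensitivity.

## 9 Limitation and Future Work

- We assume that features are independent given the labels. Noise that is correlated along edges is not covered.
- The optimal rate uses the multi-head embedding. We do not know whether dimension $c^2$, or a single full-graph pass, can attain it. We also do not claim that the factor $\sigma^{-2}$ is optimal.
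- The algorithms assume exact search over $\mathcal H$ and over a grid of size exponential in $c^3$. We report no experiments.

## A Appendix: Detailed Proofs

### A.1 Proof of Proposition 1

For the first part, $J_{ik}\le1$ always, and $J_{ik}=0$ outside the $r$-hop ball of $i$.

For the second part, let $\tilde S$ be the propagation matrix and $\ell$ the depth. By induction over layers, changing $x_k$ moves the logits at $i$ by at most $2\Lambda(\tilde S^\ell)_{ik}$. Under either normalization, $\sum_{i,k}(\tilde S^\ell)_{ik}\le N$.

The prediction from logits $z$ is $\arg\max_a(z_a+G_a)$, where the $G_a$ are independent standard Gumbel variables. Class $a$ wins by more than $2t$ with probability

$$
\frac{e^{z_a-2t}}{e^{z_a-2t}+\sum_{b\ne a}e^{z_b}}\ge e^{-2t}\operatorname{softmax}(z)_a.
$$

So moving each logit by at most $t$ changes the prediction with probability at most $1-e^{-2t}\le2t$. Hence $J_{ik}\le4\Lambda(\tilde S^\ell)_{ik}$, and the claim follows. ∎

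### A.2 Proof of Theorem 1

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent, and let $\mathbb E_i$ integrate over $\zeta_i$ only. Let $w_1,\dots,w_n$ be functions of $\zeta$ with values in the unit ball of a Euclidean space. Suppose that changing $\zeta_k$ alone moves $w_i$ by at most $I_{ik}$, where $\sum_{i,k}I_{ik}\le n\Delta$. Then*

$$
\mathbb P\Big(\Big\|\frac1n\sum_i(w_i-\mathbb E_iw_i)\Big\|>t\Big)\le2\exp\Big(-\frac{nt^2}{8\Delta}\Big).
$$

*Proof.* Put $\xi_i=w_i-\mathbb E_iw_i$ and $Y=\sum_i\xi_i$. Let $Y^{(k)}$ be $Y$ with $\zeta_k$ replaced by an independent copy. Then $\|\xi_k\|\le2$ and $\|Y-Y^{(k)}\|\le r_k:=2\sum_iI_{ik}$.

For $\lambda\ge0$, let $m(\lambda)=\mathbb E\cosh(\lambda\|Y\|)$ and $G(v)=\sinh(\lambda\|v\|)\,v/\|v\|$, with $G(0)=0$. The Jacobian of $G$ has operator norm at most $\lambda\cosh(\lambda\|v\|)$, which is convex in $v$. Therefore

$$
\mathbb E\|G(Y)-G(Y^{(k)})\|\le\lambda r_k\,m(\lambda).
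$$

Since $Y^{(k)}$ does not involve $\zeta_k$ and $\mathbb E_k\xi_k=0$,

$$
m'(\lambda)=\mathbb E\langle Y,G(Y)\rangle=\sum_k\mathbb E\langle\xi_k,G(Y)-G(Y^{(k)})\rangle\le4n\Delta\lambda\,m(\lambda).
$$

Thus $m(\lambda)\le e^{2n\Delta\lambda^2}$. Apply Markov's inequality with $\lambda=t/(4\Delta)$. ∎

*Proof of Theorem 1.* Every use of Lemma 2 below has $n=N$ and $\Delta\le6D$. Each deviation is then at most $7\varepsilon$, except with probability $2e^{-u}=\delta/(3c^2M)$. There are at most $M(c^2+2c+2)+1\le3c^2M$ uses, so all the bounds hold together with probability at least $1-\delta$.

Let $\pi_b$ be the proportion of class $b$, and let $\Gamma$ have columns

$$
\nu_b=\frac1N\sum_{j:\,y_j=b}\bar x_j,\qquad\text{so that }\|\nu_b\|\le\pi_b.
$$

Fix $h\in\mathcal H$ and $a\in[c]$. Let $f_i(x)$ be the probability over $\omega_i$ that $h_i=a$ when row $i$ is replaced by $x$. For each fixed $x$, this does not depend on $x_i$, and changing row $k$ moves it by at most $J_{ik}$. Define

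$$
f_i^b=\int f_i\,dP_b,\qquad
T^{(a)}_{a'b}=\frac1N\sum_{i:\,y_i=a'}f_i^b,\qquad
R_a=\frac1N\sum_i\mathbf 1\{h_i^+=a\}\,x_i\bar x_{i^+}^\top.
$$

Column $a$ of $A(h)$ is $\operatorname{vec}(V_{\rm L}^\top R_aV_{\rm R})$.

**Step 1: average over partners and seeds.** Condition on $X$. Apply Lemma 2 to the summands of $R_a$, with $\zeta_i=(i^+,\omega_i)$ and $\Delta=2$. Then $R_a$ is within $7\varepsilon$ of

$$
\bar W=\frac1{N^2}\sum_{i,j}W_{ij},\qquad W_{ij}=f_i(x_j)\,x_i\bar x_j^\top.
$$

**Step 2: average over the inserted feature.** Take $\zeta=X$ and $w_j=\frac1N\sum_iW_{ij}$. Changing $x_k$ moves $W_{ij}$ by at most

$$
J_{ik}+\mathbf 1\{j=k\}+2\cdot\mathbf 1\{i=k\}+2S_{jk}.
$$

So Lemma 2 applies with $\Delta=D+4$, and $\bar W$ is within $7\varepsilon$ of $N^{-2}\sum_{i,j}\mathbb E_jW_{ij}$.

For $i\ne j$, neither $x_i$ nor $\bar x_j$ involves $x_j$. The function $f_i$ depends on row $j$ by at most $J_{ij}$. Hence

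$$
\big\|\mathbb E_jW_{ij}-f_i^{y_j}x_i\bar x_j^\top\big\|\le J_{ij}.
$$

For $i=j$, the same norm is at most $2$. These errors average to at most $(D+1)/N\le2\varepsilon$. Thus $\bar W$ is within $9\varepsilon$ of

$$
\sum_b\Big(\frac1N\sum_if_i^bx_i\Big)\nu_b^\top.
$$

**Step 3: average over the removed feature.** For each $b$, apply Lemma 2 to $w_i=f_i^bx_i$, with $\Delta=D+1$. Here $\mathbb E_iw_i=f_i^b\mu_{y_i}$. Since $\sum_b\|\nu_b\|\le1$, this step costs $7\varepsilon$. Altogether,

$$
\big\|R_a-\Phi T^{(a)}\Gamma^\top\big\|\le23\varepsilon. \tag{3}
$$

**Step 4: identify the accuracy.** Apply Lemma 2 to $\mathbf 1\{h_i=y_i\}$ as a function of the seeds, given $X$. Apply it again to $\mathbb P_{\omega_i}(h_i=y_i)$ as a function of $X$, with $\Delta=D$. This gives

$$
\Big|1-\operatorname{err}(h)-\sum_aT^{(a)}_{aa}\Big|\le14\varepsilon. \tag{4}
$$

**Step 5: decode.** Lemma 2 with $w_i=x_i\bar x_i^\top$ and $\Delta=4$ gives $\|C-\Phi\Gamma^\top\|\le7\varepsilon$.

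If $\sigma<14\varepsilon$, the bound in the theorem exceeds one, and $B^*=0$ works. Otherwise put

$$
\Phi_0=V_{\rm L}^\top\Phi,\qquad\Gamma_0=V_{\rm R}^\top\Gamma,\qquad \hat C=\Phi_0\Gamma_0^\top.
$$

Then $\sigma_c(\hat C)\ge\sigma-7\varepsilon\ge\sigma/2$, so all three $c\times c$ matrices are invertible. Define

$$
\psi_a=\Phi_0^{-\top}e_a=\hat C^{-\top}V_{\rm R}^\top\nu_a,\qquad
\chi_a=\Gamma_0^{-\top}e_a=\hat C^{-1}V_{\rm L}^\top\mu_a.
$$

Let $B^*$ have columns $b_a=\operatorname{vec}(\psi_a\chi_a^\top)$. It does not depend on $h$. We have $\|b_a\|\le4\pi_a/\sigma^2$, so $\|B^*\|_{2,1}\le4/\sigma^2$. Moreover,

$$
\psi_a^\top\Phi_0T^{(a)}\Gamma_0^\top\chi_a=T^{(a)}_{aa}.
$$

By (3), (4) and $\sigma\le1/2$, the total error is at most $92\varepsilon/\sigma^2+14\varepsilon\le100\varepsilon/\sigma^2$. ∎

### A.3 Proof of Theorem 2

Work on the event of Theorem 1. Choose $B\in\mathcal B$ within $\eta$ of $\sigma^2B^*/4$. Every column of $A(h)$ has norm at most one, so the definition of $h^B$ gives

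$$
\langle B^*,A(h)-A(h^B)\rangle\le8\eta/\sigma^2\qquad\text{for all }h\in\mathcal H.
$$

Now apply Theorem 1 to $h^B$ and to a network attaining $\operatorname{opt}$. ∎

### A.4 Proof of Theorem 3

**Counting.** Put $t_0=\lfloor c^2/\tau^2\rfloor$. Each layer has at most $q=2c^3(M+|\mathcal G|)$ choices. Let $\mathcal H'$ consist of $\mathcal H$ and all probes from $\mathcal G$ on encoders with at most $t_0$ layers. This class is fixed before the data are drawn. It has at most $q^{t_0+1}$ members, each of sensitivity at most $D'$. Apply Theorem 1 to $\mathcal H'$. Its value of $\varepsilon$ is at most

$$
\varepsilon'=\frac c\tau\sqrt{\frac{2D'L}{N}}.
$$

Let $B^*$, with columns $b_a$, be the resulting matrix.

**Stationarity.** Let $Z$ be $\tau$-stationary. Put $\Sigma=\frac1N\sum_jU_jU_j^\top$, which has operator norm at most one. Let $g$ be a member of $\mathcal H$ or a probe from $\mathcal G$ on $Z$, and set

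$$
v_a=\frac1N\sum_i\mathbf 1\{g_i^+=a\}\,(U_i-\Sigma Z_i^+).
$$

With the better sign, the layer (2) changes the loss by at most $-2\tau|(v_a)_k|+\tau^2$. Stationarity therefore gives $|(v_a)_k|\le\tau$ for all $k$, so $\|v_a\|\le c\tau$. Summing against $b_a$,

$$
\Big|\langle B^*,A(g)\rangle-\frac1N\sum_i\langle\Sigma b_{g_i^+},Z_i^+\rangle\Big|\le\frac{4c\tau}{\sigma^2}. \tag{5}
$$

**The probe.** The entries of $\sigma^2\Sigma B^*/4$ lie in $[-1,1]$. Round them toward zero to get $\Theta\in\mathcal G$, and let $\hat g$ be the probe $\Theta$ on $Z$. Since $\|Z_i^+\|_1\le c^2/\tau$, rounding changes each score by at most $\tau$. Hence, for every $i$,

$$
\langle\Sigma b_{\hat g_i^+},Z_i^+\rangle\ge\max_a\langle\Sigma b_a,Z_i^+\rangle-\frac{8\tau}{\sigma^2}.
$$

Using (5) for $\hat g$ and for any $h\in\mathcal H$, we get

$$
\langle B^*,A(h)-A(\hat g)\rangle\le\frac{(8c+8)\tau}{\sigma^2}\le\frac{12c\tau}{\sigma^2}.
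$$

Both classifiers belong to $\mathcal H'$. So $\operatorname{err}(\hat g)\le\operatorname{err}(h)+(12c\tau+200\varepsilon')/\sigma^2$, which gives the claim. ∎

### A.5 Proof of Proposition 2

Only Step 1 of Section A.2 changes. Let $\mathcal R$ be the set of indices $r$ for which the node $i_r$ is drawn more than once.

Given $X$ and the pairs, the terms with $r\notin\mathcal R$ have independent seeds. Apply Lemma 2 with $n=s$ and $\Delta=2$, setting the other terms to zero. Averaging out these seeds costs $4\sqrt{u/s}$.

Next replace each term by $W_{i_rj_r}$. For $r\notin\mathcal R$, this means undoing the other overwrites one row at a time. For all $h$ and $a$, the total cost is at most

$$
Y=\frac1s\Big(2|\mathcal R|+\sum_{r\ne r'}J_{i_ri_{r'}}\Big),\qquad\text{where }\mathbb EY\le\frac{s(D+1)}{N}.
$$

By Markov's inequality, $Y\le2sD/(\delta N)$ except with probability $\delta$.

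Finally, Lemma 2 applied to the pairs shows that $\frac1s\sum_rW_{i_rj_r}$ is within $4\sqrt{u/s}$ of $\bar W$. So (3) holds with $\tilde\varepsilon$ in place of $\varepsilon$. The at most $cM$ additional uses of Lemma 2 fail with total probability at most $\delta$. The rest of Sections A.2 and A.3 is unchanged. ∎

### A.6 Proof of Theorem 4

We use Hoeffding's maximal inequality in the following form. Take $Q$ sums, each of $n$ independent terms that range over intervals of length $b$. The expected maximum of their shortfalls from their means is at most $b\sqrt{n\log Q/2}$.

**The graph.** Put $k=\lfloor\log_2M\rfloor$ and $m=\lfloor N/(50Dk)\rfloor\ge1$. Labels lie in $\mathbb Z_3$, and $P_a$ is uniform on $\{e_a,e_{a+1}\}$. The singular values of $\Phi$ are $1,\frac12,\frac12$.

Take $k$ groups of $m$ disjoint cliques, each of size $D$. They cover at most $N/50$ nodes. Join all but at most five of the other nodes into disjoint edges. Give both ends of each edge the same label, and use the three labels equally often. Leftover nodes are isolated and have label $0$.

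Since $N\ge100$, the edges cover at least $0.93N$ nodes. Their contribution to $C$ has mean at least $(0.93/12)I$ in the semidefinite order. By Lemma 2 applied to the edges, it is within $0.0175$ of this mean, except with probability $2e^{-\kappa N}$. The cliques contribute a matrix of norm at most $0.02$. So $\sigma\ge1/25$ on this event, whatever the labels of the cliques.

**The prior.** Put $\alpha=1/(128\sqrt m)$, and draw $\theta$ uniformly from $\{\pm1\}^k$. Independently for each clique in group $\ell$:

1. Draw two codebooks, marked $+$ and $-$. Each has $w=\lceil(3/2)^D\rceil$ independent uniform entries in $\mathbb Z_3^D$.
2. Choose a random sign with mean $\alpha\theta_\ell$.
3. Label the clique with a uniform entry of the codebook of that sign.

Let $O$ consist of the codebooks and $X$. We may fix the learner's randomness when bounding its average error, so its list is a function of $O$.

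Let $h^\theta$ predict, at each node, the most probable label given $O$ and $\theta$. For fixed codebooks, it reads only the features in the node's clique, and it is constant and correct outside the cliques. Extend it to inputs of probability zero with the same locality. These $2^k\le M$ networks form $\mathcal H$ and have sensitivity at most $D$.

**Ambiguous cliques.** A word is *compatible* with a clique's features if it could have produced them. There are $2^D$ compatible words, all with the same likelihood. Call a clique *ambiguous* if each codebook has exactly one compatible entry. Let $N_\ell$ count the nodes in ambiguous cliques of group $\ell$ at which these two entries differ.

Each unused entry is compatible independently with probability $p=(2/3)^D\le1/2$. So a clique is ambiguous with probability

$$
wp\,(1-p)^{2(w-1)}\ge(1-p)^{2/p}\ge\frac1{16}.
$$

The false entry is then uniform among the compatible words, and differs from the true one in $D/2$ places on average. Hence $\mathbb E[N_\ell\mid\theta]\ge mD/32$.

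For a labeling $\hat y$, let $\Delta_\ell^\pm(\hat y)$ be its expected number of mistakes in group $\ell$ minus that of $h^\theta$, given $O$ and $\theta_\ell=\pm1$. Every node contributes a nonnegative amount.

In an ambiguous clique, the two entries have posterior probabilities $(1\pm\alpha\theta_\ell)/2$. At a node counted by $N_\ell$, the label $\hat y_i$ disagrees with at least one of them. So $\Delta_\ell^++\Delta_\ell^-\ge\alpha N_\ell$. If $\hat\theta_\ell(\hat y)$ is a sign minimizing $\Delta_\ell^\pm(\hat y)$, then

$$
\Delta_\ell^{\theta_\ell}(\hat y)\ge\frac\alpha2N_\ell\,\mathbf 1\{\hat\theta_\ell(\hat y)\ne\theta_\ell\}. \tag{6}
$$

**The signs remain hidden.** Let $\mathbb P^\pm$ be the law of the part of $O$ in group $\ell$, given $\theta_\ell=\pm1$. This part depends on $\theta_\ell$ only through $m$ biased signs. Data processing and Pinsker's inequality give $\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le2\alpha\sqrt m=1/64$. With $p_\ell=\mathbb P(\theta_\ell=1\mid O)$,

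$$
\mathbb E\big[N_\ell\min(p_\ell,1-p_\ell)\big]=\frac12\sum_oN_\ell(o)\min\big(\mathbb P^+(o),\mathbb P^-(o)\big)\ge\frac12\Big(\frac{mD}{32}-\frac{mD}{64}\Big)=\frac{mD}{128}.
$$

Given $O$, the signs $\theta_\ell$ are independent and the list is fixed. The maximal inequality and (6) yield

$$
\mathbb E\min_{\hat y}\sum_\ell\Delta_\ell^{\theta_\ell}(\hat y)\ge\frac{\alpha mD}{2}\Big(\frac k{128}-\sqrt{\frac{k\log Q}{2}}\Big).
$$

**Realized errors.** Given $O$ and $\theta$, the labels of different cliques are independent. Each clique contributes a number in $[-D,D]$ to $N(\operatorname{err}(\hat y)-\operatorname{err}(h^\theta))$. The other nodes contribute a nonnegative number. A second use of the maximal inequality loses at most $2D\sqrt{km\log Q/2}$. Since $\log Q\le\kappa\log M\le2\kappa k$,

$$
N\,\mathbb E\Big[\min_{\hat y}\operatorname{err}(\hat y)-\operatorname{err}(h^\theta)\Big]\ge Dk\sqrt m\,\big(2^{-15}-3\sqrt\kappa\big).
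$$

Now use $\operatorname{opt}\le\operatorname{err}(h^\theta)$, $m\ge N/(100Dk)$ and $k\ge\frac12\log M$. For small enough $\kappa$, the claimed bound holds on average over the prior. It therefore holds for some fixed codebooks and labels. ∎

### A.7 Proof of Theorem 5

Let the graph be a perfect matching. Give each edge an independent uniform binary label, shared by its two ends. The feature of a node is the one-hot vector of its label, flipped with probability $1/4$. Given the two features of an edge, each label has posterior probability $\frac1{10}$, $\frac12$ or $\frac9{10}$.

Draw $k^*$ uniformly from $[M]$, and let network $k^*$ always output $y$. Every other network has an independent lookup table for each edge. For each of the four feature patterns, the table holds an independent draw from the posterior given that pattern. The network outputs this value at both ends. All sensitivities are at most $2$, and $\operatorname{opt}=0$.

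Given $X$, the $M$ output vectors are independent draws from the posterior of $y$, whatever the value of $k^*$. So the input of a passive learner is independent of $k^*$.

Two outputs disagree on each edge with probability at least $0.18$, independently across edges. By Hoeffding's inequality, all pairs of outputs differ on more than $N/6$ nodes, except with probability $M^2e^{-\Omega(N)}$. In that case, each labeling in the list is within Hamming distance $N/12$ of at most one output. The list has at most $M/2$ members, so with conditional probability at least $1/2$, all of them have error above $1/12$.

Each class contains at least $N/3$ nodes, except with probability $2e^{-\Omega(N)}$. For large $C_0$, the expected error is at least $1/30$ even after conditioning on this event. Fix such balanced labels, together with an index $k^*$ and tables, for which the expected error is at least $1/30$.

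Here $\sigma_2(\Phi)=1/2$, so $\mathbb EC\succeq I/12$. Lemma 2 applied to the edges gives $\mathbb P(\sigma<1/25)\le2e^{-\kappa N}$. ∎
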